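\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Error Expansion for IDR($s$)-Based
Approximations of Matrix Function Bilinear Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bilinear form $\bu^\top f(A)\bv$ can be approximated from the Hessenberg
decomposition produced by the IDR($s$) process. Xue, Yue and Gu expanded the
error in a convergent series. They assume that $f$ is analytic near a compact
convex set containing the expansion nodes and the numerical ranges of $A$ and
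of the Hessenberg matrix, and that $f$ either satisfies a derivative-growth
bound on this set or is analytic sufficiently far beyond it. We give a short
proof of their theorem under the same hypotheses. One partial fraction
identity, used under the Cauchy integral, produces the terms of the series
together with a remainder whose geometric decay is immediate. No estimates of
divided differences and no Schur decompositions are needed. The argument also
gives a remainder bound with no explicit dependence on the matrix dimensions.
\end{abstract}

\section{Introduction}
This note concerns the error of Krylov subspace approximations to
\begin{equation}\label{eq:form}
\bu^\top f(A)\bv ,
\end{equation}
where $A\in\mathbb{R}^{n\times n}$, the vectors $\bu,\bv\in\mathbb{R}^n$ have
unit length, and $f$ is analytic near the spectrum of $A$. All norms are
2-norms. Such quantities occur, for example, in option pricing and network
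analysis; see \cite{XYG} and the survey \cite{survey}. A common way to stop the
iteration is to expand the error in a series and monitor its first term.

In 1992, Saad \cite[Theorem 5.1]{Saad} obtained such a series for the Arnoldi
approximation to $e^A\bv$. Expansions with auxiliary nodes were used by
Philippe and Sidje \cite{PS} and by Afanasjew et al.\ \cite{AEEG}. Jia and Lv
\cite[Theorem 3.1]{JL} proved convergence for Krylov-like decompositions when
all derivatives of $f$ have a common bound on a convex set containing the nodes
and the numerical ranges. Recently, Xue, Yue and Gu \cite[Theorem 3.1]{XYG}
treated the approximation of \eqref{eq:form} by the Induced Dimension Reduction
(IDR($s$)) method, allowing the derivatives to grow factorially. Their result
is Theorem~\ref{thm:main} below.

The proof in \cite{XYG}, which is the only earlier proof of that theorem known
to us, follows the plan of \cite{JL}. It first derives a recurrence between the
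Krylov errors of a sequence of divided differences of $f$. It then bounds these
divided differences by the Hermite--Genocchi formula, and their derivatives by
passing to repeated nodes. Finally, it transfers the scalar bounds to matrices
through two Schur decompositions and a norm inequality for functions of
triangular matrices.

We avoid all of these steps by expanding the resolvent of $A$ instead of the
function $f$. The two tools involved are well known. The first is the Cauchy
integral for the Krylov error, used by Hochbruck and Lubich \cite{HL}, by
Frommer, G\"uttel and Schweitzer \cite{FGS}, and, for Arnoldi-like
decompositions, by G\"uttel, Liu and Nyman \cite{GLN}; a divided-difference
form is due to Eiermann and Ernst \cite{EE}. The second is the Newton expansion
of the Cauchy kernel, the classical device behind Hermite's formula for the
interpolation error \cite{Hermite,Walsh}. A related Newton-basis expansion is
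used for preconditioning in \cite{RH}. Our contribution is to observe that
inserting the second tool into the first proves the whole theorem. Both are
derived below, from Cauchy's formula and the definition of a matrix function.

Section~\ref{sec:idr} records the facts we use about the IDR($s$) method and
matrix functions. Section~\ref{sec:err} proves the theorem and then reads off a
remainder bound. Section~\ref{sec:concl} concludes.

\section{The IDR($s$) method and matrix functions}\label{sec:idr}
Let $\beta=\|\bv\|$ and $\bv_1=\bv/\beta$. If $m$ steps of the IDR($s$) process
are completed without breakdown, they yield unit vectors
$\bv_1,\dots,\bv_{m+1}$, an $m\times m$ upper Hessenberg matrix $H_m$ and a
scalar $h_{m+1,m}$ such that, with $V_m=[\bv_1,\dots,\bv_m]$,
\begin{equation}\label{eq:hess}
AV_m=V_mH_m+h_{m+1,m}\bv_{m+1}\be_m^\top,\qquad \bv=\beta V_m\be_1 ;
\end{equation}
see \cite{AG,XYG}. Everything below holds for any decomposition of this form.

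By the Jordan form definition \cite[Definition 1.2]{Higham}, a matrix function
$g(X)$ is a linear combination of finitely many values and derivatives of $g$
at the eigenvalues of $X$, with matrix coefficients that depend only on $X$.
Let $\Gamma$ be a rectifiable Jordan curve enclosing these eigenvalues, and let
$w$ be continuous on $\Gamma$. Differentiation under the integral sign shows
that $X$ may be substituted into a Cauchy integral:
\begin{equation}\label{eq:subst}
g(z)=\int_\Gamma\frac{w(\zeta)}{\zeta-z}\,d\zeta\ \text{ inside }\Gamma
\quad\Longrightarrow\quad
g(X)=\int_\Gamma w(\zeta)(\zeta I-X)^{-1}\,d\zeta .
\end{equation}

\section{Error analysis of the approximation}\label{sec:err}

\subsection{The error expansion of $E_m(f)$}\label{sec:exp}
The error of the IDR($s$)-based approximation to \eqref{eq:form} is
\[
E_m(f)=\bu^\top f(A)\bv-\beta\,\bu^\top V_mf(H_m)\be_1 .
\]
Let $S\subset\mathbb{C}$ be a compact convex set containing the numerical
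ranges of $A$ and $H_m$, and put
\[
T=\max_{z\in S}|z|,\qquad C_2=\|A\|+T .
\]
(In \cite{XYG} the set $S$ is called closed; it is bounded because $T$ is
finite.) Let $f$ be analytic on an open neighborhood $\mathcal U$ of $S$. Given
nodes $t_0,t_1,\ldots\in S$, define $\phi_0=f$, $p_0=1$ and
\[
\phi_{j+1}(z)=\frac{\phi_j(z)-\phi_j(t_j)}{z-t_j},\qquad
p_{j+1}(z)=(z-t_j)\,p_j(z),\qquad j\ge0,
\]
where $\phi_{j+1}(t_j)$ is defined by continuity. Nodes may be repeated in any
order.

\begin{theorem}[Xue, Yue and Gu \cite{XYG}]\label{thm:main}
In this setting, suppose that one of the following holds:
\begin{enumerate}
\item[(i)] there are $M>0$ and $\rho>C_2$ such that
$\max_{z\in S}|f^{(j)}(z)|\le M\,j!\,\rho^{-j}$ for all $j\ge0$;
\item[(ii)] $f$ is single-valued and analytic on a domain that contains $S$ and
whose boundary, including any singularities and branch cuts, is at distance
$r>C_2$ from $S$.
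\end{enumerate}
Then, for every sequence of nodes in $S$, the following series converges and
\begin{equation}\label{eq:main}
E_m(f)=\beta h_{m+1,m}\sum_{j=1}^\infty
\be_m^\top\phi_j(H_m)\be_1\;\bu^\top p_{j-1}(A)\bv_{m+1}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{The contour.} In case (ii), put $\rho=r$; then $f$ is analytic on
$\Omega=\{z:\dist(z,S)<\rho\}$. In case (i), $f$ continues analytically to
$\Omega$. Indeed, shrink $\mathcal U$ to a convex neighborhood of $S$. The
Taylor series of $f$ at any $c\in S$ converges on the disk $|z-c|<\rho$ and
equals $f$ where this disk meets $\mathcal U$. If two such disks overlap, their
intersection is convex and contains the midpoint of their centers. This point
lies in $S$, so the two series agree near it, and hence on the whole
intersection.

Fix $\sigma$ with $C_2<\sigma<\rho$. Let
$\Gamma=\{\zeta:\dist(\zeta,S)=\sigma\}$, oriented counterclockwise. This is a
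convex, hence rectifiable, Jordan curve around $S$, and $f$ is analytic on and
inside it.

\smallskip
\emph{The error as an integral.} Write \eqref{eq:hess} as
$V_m(\zeta I-H_m)-(\zeta I-A)V_m=h_{m+1,m}\bv_{m+1}\be_m^\top$. The spectra of
$A$ and $H_m$ lie in $S$, so for $\zeta\in\Gamma$ we obtain
\[
(\zeta I-A)^{-1}V_m-V_m(\zeta I-H_m)^{-1}
=h_{m+1,m}(\zeta I-A)^{-1}\bv_{m+1}\be_m^\top(\zeta I-H_m)^{-1}.
\]
Multiply by $\beta f(\zeta)\bu^\top$ on the left and by $\be_1$ on the right,
and integrate. With $\gamma(\zeta)=\be_m^\top(\zeta I-H_m)^{-1}\be_1$, Cauchy's
formula gives
\begin{equation}\label{eq:int}
E_m(f)=\frac{\beta h_{m+1,m}}{2\pi i}\int_\Gamma
f(\zeta)\gamma(\zeta)\,\bu^\top(\zeta I-A)^{-1}\bv_{m+1}\,d\zeta .
\end{equation}

\smallskip
\emph{The expansion.} We make two uses of the identity
\begin{equation}\label{eq:kernel}
\frac1{\zeta-z}=\frac1{\zeta-t}+\frac{z-t}{\zeta-t}\cdot\frac1{\zeta-z}.
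\end{equation}
First, applying it with $z=A$ and $t=t_0,\dots,t_{q-1}$ in turn yields
\begin{equation}\label{eq:newton}
(\zeta I-A)^{-1}=\sum_{j=1}^q\frac{p_{j-1}(A)}{p_j(\zeta)}
+\frac{p_q(A)}{p_q(\zeta)}(\zeta I-A)^{-1}.
\end{equation}
Since $\|A-t_jI\|\le C_2$ and $|\zeta-t_j|\ge\sigma$, we have
$\|p_q(A)/p_q(\zeta)\|\le(C_2/\sigma)^q$. The last term of \eqref{eq:newton}
therefore tends to zero uniformly on $\Gamma$, and \eqref{eq:int} becomes
\begin{equation}\label{eq:series}
E_m(f)=\beta h_{m+1,m}\sum_{j=1}^\infty
\left(\frac1{2\pi i}\int_\Gamma\frac{f(\zeta)\gamma(\zeta)}{p_j(\zeta)}\,
d\zeta\right)\bu^\top p_{j-1}(A)\bv_{m+1}.
\end{equation}

Second, \eqref{eq:kernel} says that taking the difference quotient of
$z\mapsto1/(\zeta-z)$ at $t$ divides this function by $\zeta-t$. Starting from
Cauchy's formula for $\phi_0=f$, induction on $j$ thus gives
\[
\phi_j(z)=\frac1{2\pi i}\int_\Gamma\frac{f(\zeta)}{p_j(\zeta)}\,
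\frac{d\zeta}{\zeta-z}\qquad\text{for $z$ inside }\Gamma .
\]
By \eqref{eq:subst} with $X=H_m$, the expression in parentheses in
\eqref{eq:series} equals $\be_m^\top\phi_j(H_m)\be_1$. This proves
\eqref{eq:main}.
\end{proof}

\begin{remark}
The curve $\Gamma$ also appears in \cite[Appendix A.2]{XYG}. There it supplies
bounds for the derivatives of the $\phi_j$ in case (ii), and these are then
passed to the Schur estimate. In the proof above, neither $\phi_j$ nor
$\phi_j(H_m)$ is estimated, and $\phi_j(A)$ does not occur. The nonnormality of
$A$ and $H_m$ needs no separate treatment, because their resolvents on $\Gamma$
do not depend on the truncation index $q$.
\end{remark}

\subsection{An explicit bound for the remainder}
The following by-product is not needed for Theorem~\ref{thm:main}. Let $R_q$ be
$E_m(f)$ minus the first $q$ terms on the right of \eqref{eq:main}, and put
$d=\sup_j\|A-t_jI\|$, so that $d\le C_2$.

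\begin{proposition}\label{prop:tail}
In the setting of Section~\ref{sec:exp}, suppose that (i) or (ii) holds with
$d$ in place of $C_2$, and put $\rho=r$ in case (ii). Then \eqref{eq:main}
holds. Moreover, for $d<\sigma<\rho$ and $q\ge1$,
\[
|R_q|\le\beta\,|h_{m+1,m}|\,M_\sigma\,\frac{T+\sigma}{\sigma^2}
\left(\frac d\sigma\right)^{q},
\]
where $M_\sigma$ is the maximum modulus of the continuation of $f$ on
$\Gamma=\{\zeta:\dist(\zeta,S)=\sigma\}$.
\end{proposition}

\begin{proof}
The preceding proof used $C_2$ only as a bound for $\|A-t_jI\|$, so it applies
with $d$ instead. By \eqref{eq:int} and \eqref{eq:newton},
\[
R_q=\frac{\beta h_{m+1,m}}{2\pi i}\int_\Gamma f(\zeta)\gamma(\zeta)\,
\bu^\top\frac{p_q(A)}{p_q(\zeta)}(\zeta I-A)^{-1}\bv_{m+1}\,d\zeta .
\]
For $X\in\{A,H_m\}$, $\zeta\in\Gamma$ and any complex unit vector $\bx$, we have
$\|(\zeta I-X)\bx\|\ge|\zeta-\bx^*X\bx|\ge\sigma$. Hence $|\gamma(\zeta)|$ and
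$\|(\zeta I-A)^{-1}\|$ are at most $1/\sigma$, and the integrand has modulus at
most $M_\sigma\sigma^{-2}(d/\sigma)^q$. The convex curve $\Gamma$ lies in a
disk of radius $T+\sigma$, so its length is at most $2\pi(T+\sigma)$.
\end{proof}

For comparison, the constant in \cite[Appendix A.1]{XYG} contains the sum
$\sum_{k=0}^{n-1}(\|N\|_F/\rho)^k$, where $\|N\|_F$ is the Frobenius norm of
the strictly upper triangular part of a Schur form of $A$.

\begin{remark}
Since $\dist(0,S)\le T\le C_2$, either hypothesis of Theorem~\ref{thm:main}
forces $f$ to continue analytically to the origin. Thus $z^{-1}$ and $z^{1/2}$,
which are mentioned as examples in \cite{XYG}, satisfy neither hypothesis.
Proposition~\ref{prop:tail} does cover $z^{-1}$ and the principal square root
in some cases. One such case is when $S$ is a disk $|z-c|\le a$ with $c>a$, all
nodes equal $c$, and $\|A-cI\|<c-a$.
\end{remark}

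\section{Conclusions}\label{sec:concl}
Under either hypothesis of Xue, Yue and Gu, their error expansion is obtained
by integrating the Newton series of $(\zeta I-A)^{-1}$ term by term. Its
convergence reduces to the inequality
$\|A-t_jI\|\le C_2<\sigma\le|\zeta-t_j|$ on a single contour. The same
computation bounds the remainder and allows $C_2$ to be replaced by
$\sup_j\|A-t_jI\|$.

\end{document}
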